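\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Dsat}{\Delta^{\mathrm{sat}}}

\begin{document}

\title{How Far Buffer Correlations Can Lower the Age of Information of Fixed-Probability ALOHA with Packet Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the age of information (AoI) of a random access network can fall below the best value predicted by mean-field analysis. The dynamics are those of Yang, Arafa, Quek, and Poor: static planar links of equal length, Rayleigh fading, Bernoulli arrivals, unit buffers with replacement, and slotted ALOHA. Each link may have its own arrival rate and access probability, both constant in time. We analyze the coupled buffers without approximation. For noise-free networks of $n$ links, the largest ratio of the mean-field optimum to the true optimum of the average AoI, over all placements and decoding thresholds, is $(1/V+o(1))\ln n$. Here $V\approx 2.3645$ is the optimal cost of the one-sided search for an exponentially distributed target. The underlying lower bound on the AoI holds link by link. It is attained asymptotically by a chain of clusters with decoding threshold $\theta\le n^{-3}$, a common arrival rate, and no access control. For noise-free networks of any size, including Poisson bipolar networks, and a fixed path loss exponent above two, we bound the ratio by $O(\ln(2+1/\theta))$. This order is tight over arbitrary placements. With noise, both bounds on the ratio hold after division by the interference-free decoding probability.
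\end{abstract}

\begin{IEEEkeywords}
Age of information, slotted ALOHA, interacting queues, mean-field approximation, linear search problem.
\end{IEEEkeywords}

\section{Introduction}

The age of information (AoI) at a receiver is the time since the newest packet it holds was generated \cite{KauYatGru}. When many links share a channel through slotted ALOHA, their ages depend on how often the sources sample and how often the transmitters access the channel. If every source always has a fresh packet, the network is called saturated. Transmissions are then independent, and the best link-wise access probabilities solve a convex program, both on conflict graphs \cite{TalKarMod} and under Rayleigh fading \cite{JonMod}. Rules that use only local knowledge of the topology were developed for saturated interferers in \cite{BacBlaSin,YanPeak}.

If packets arrive at random and failed packets are retransmitted, the buffers are coupled through interference. Rigorous work on Poisson networks brackets the AoI at given parameters by comparison with systems that have more or less interference \cite{HuZhoZha,ManAbdDhi}. Sharper formulas, and the optimization of parameters, rely on approximate or decoupled descriptions of the queues \cite{YanXu,SunZha}, and mean-field methods remain in use for more elaborate protocols \cite{CheFan}. Our starting point is the work of Yang, Arafa, Quek, and Poor \cite{Source} on the last-come first-serve with replacement (LCFS-R) protocol. They treat the buffers as independent, derive the resulting AoI, and design link-wise access probabilities that take the occupancy of neighboring buffers into account.

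It is natural to ask how much any design of this type could gain by using the true buffer dynamics. For infinite buffers on a single collision channel, the analogous question is whether the stability region equals the saturated throughput region \cite{LuoEph}. Bordenave, McDonald, and Prouti\`ere \cite{BorMcDPro} proved that the independence approximation is asymptotically exact there, for $n$ users whose access probabilities are of order $1/n$. That result does not cover a general topology with unrestricted access probabilities. To our knowledge, neither an unbounded separation between the mean-field and true optimal AoI nor a matching limit on that separation has been published.

\subsection{Approach and Summary of Results}

We first observe that the mean-field equations of \cite{Source} predict exactly the AoI vectors of saturated ALOHA. Within those equations, tuning the arrival rates and knowing the buffer occupancies cannot improve on the best saturated policy. In the true system, however, one quiet slot can empty many buffers at once. This may create a quiet slot for other links, whose buffers empty in turn. We determine the largest possible benefit of this effect. All results concern arrival rates and access probabilities that are constant in time. They involve the constant
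\begin{equation}\label{eq:V}
V=\inf\Big\{\sum_{k\ge1}x_k e^{-x_{k-1}}:\ x_0=0,\ x_k\ge0,\ x_k\to\infty\Big\}.
\end{equation}
This is the value of the one-sided linear search problem with an exponential target, studied by Baryshnikov and Zharnitsky \cite{BarZha}. Numerically, $V\approx2.3645$. For noise-free networks, our results are as follows.

\begin{itemize}
\item In every network of $n$ links and for every choice of parameters, one saturated policy matches the true AoI of all links to within a factor $(1/V+o(1))\ln n$ (Theorem~\ref{thm:main}).
\item For planar links of equal length, path loss exponent $\alpha>2$, and decoding threshold $\theta$, the factor is also at most $C_\alpha\ln(2+1/\theta)$, whatever the number of links (Theorem~\ref{thm:theta}). This limits the gain of time-invariant, locally adaptive ALOHA in Poisson networks (Corollary~\ref{cor:ppp}).
\item There are networks with $\theta\le n^{-3}$ in which every link has true AoI at most $(1+o(1))n/\ln n$, while the mean-field optimum of the network average AoI is at least $(1/V-o(1))n$ (Theorem~\ref{thm:chain}). Hence the constant in the first bound and the order of the second are best possible (Corollary~\ref{cor:sharp}).
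\end{itemize}
The extremal networks are deliberately placed. We do not claim a logarithmic gain for Poisson placements.

Section II gives the model. Section III establishes the lower bounds on the AoI, Section IV constructs the matching networks, and Section V concludes.

\begin{table}[t]
\caption{Notation Summary}\label{tab:not}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cl}
\hline
\textbf{Notation} & \textbf{Definition}\\
\hline
$\xi_i$; $p_i$ & Arrival rate; access probability of link $i$\\
$f_{ji}$ & Probability that a transmission of link $j$ blocks link $i$\\
$1/\kappa$ & Decoding probability without interference\\
$\bar\Delta_i$; $w_i$ & True average AoI of link $i$; its reciprocal\\
$\Dsat_i(q)$ & Average AoI under saturated ALOHA with access vector $q$\\
$o_i$; $T_i$; $b_i$ & Probabilities of a clear slot, a delivery, and a first attempt\\
$W_i$; $W_i(U)$ & Load on link $i$; the part of it due to the links in $U$\\
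\hline
\end{tabular}
\end{table}

\section{System Model}

We use the dynamics of \cite{Source} on an arbitrary fixed topology. Table~\ref{tab:not} lists the main symbols.

\subsection{Spatial Configuration and Physical Layer}

The network is a finite, or locally finite, set of links in the plane. Link $i$ has transmitter $X_i$ and receiver $y_i$, with $\|X_i-y_i\|=r$. The path loss exponent is $\alpha>2$, and the ratio of transmit power to noise power is $\rho\in(0,\infty]$. Rayleigh fading is independent across slots and transmitter--receiver pairs. A packet is decoded if its signal-to-interference-plus-noise ratio exceeds $\theta>0$. Put
\begin{equation}\label{eq:f}
f_{ji}=\frac{1}{1+\|X_j-y_i\|^\alpha/(\theta r^\alpha)}\quad(j\ne i),\qquad f_{ii}=0,\qquad \kappa=e^{\theta r^\alpha/\rho}.
\end{equation}
Given the set $\mathcal A$ of transmitting links, averaging over the exponential fading gains shows that $i\in\mathcal A$ is decoded with probability $\kappa^{-1}\prod_{j\in\mathcal A}(1-f_{ji})$, independently over $i$. The network is \emph{noise-free} if $\kappa=1$. The numerical examples of \cite{Source} have $\kappa<1+10^{-9}$.

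\subsection{Temporal Configuration and Protocol}

At the start of each slot, link $i$ receives a new packet with probability $\xi_i\in(0,1]$. The packet replaces any older one in its unit buffer. If the buffer is then non-empty, the link transmits with probability $p_i\in(0,1]$. A decoded packet leaves the buffer and a failed packet stays. The numbers $\xi_i$ and $p_i$ may depend on the whole topology, but not on time. This includes the link-wise policies optimized in \cite[Sec.~IV]{Source}, for every observation window.

We generate the dynamics from independent Bernoulli inputs $A_i(t)$, $B_i(t)$, $M_{ji}(t)$, and $N_i(t)$, $t\in\mathbb Z$, with means $\xi_i$, $p_i$, $f_{ji}$, and $1/\kappa$. They represent arrivals, access decisions, blocking marks, and the absence of a noise failure. Let $Y_i(t)=1$ if link $i$ transmits, that is, if $B_i(t)=1$ and its buffer is non-empty. Slot $t$ is \emph{clear} for link $i$ if
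\[
N_i(t)=1\quad\text{and}\quad Y_j(t)M_{ji}(t)=0\ \text{ for all }j\ne i .
\]
A transmission succeeds exactly when its slot is clear. This reproduces the decoding law above. We call $A_j$, $B_j$, and $(M_{ji})_i$ the \emph{inputs of transmitter} $j$. Different transmitters have independent inputs.

We work in the stationary regime. In a finite network, a slot with an arrival at every link erases the earlier buffer contents, so this regime is unique and ergodic. In an infinite network we allow any time-stationary regime in which the inputs of each slot are independent of the past. One such regime is the increasing limit of the systems started empty at time $-s$, as $s\to\infty$.

\subsection{Age of Information}

The age $\Delta_i(t+1)$ is $t+1$ minus the arrival slot of the newest packet delivered on link $i$ by the end of slot $t$. The average AoI is $\bar\Delta_i=\E[\Delta_i(t)]\in[1,\infty]$. In a finite network this is also the long-run time average.

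Saturated ALOHA with access vector $q$ is the case $\xi_i=1$, $p_i=q_i$. Deliveries are then independent across slots, and the average AoI is
\begin{equation}\label{eq:sat}
\Dsat_i(q)=\frac{\kappa}{q_i\mu_i(q)},\qquad \mu_i(q)=\prod_j(1-f_{ji}q_j).
\end{equation}
We allow $q_i=0$, with $\Dsat_i(q)=\infty$.

\begin{definition}
\textit{The gain of a finite network is}
\[
\Gamma=\frac{\inf_q\sum_i\Dsat_i(q)}{\inf_{(\xi_i,p_i)}\sum_i\bar\Delta_i}\ \ge 1 .
\]
\end{definition}

\section{Analysis}

We first identify the numerator of $\Gamma$ with the mean-field optimum. We then bound the probability of a clear slot and turn this into lower bounds on the AoI. The longer proofs are in the Appendix.

\subsection{Preliminaries}

\subsubsection{The mean-field optimum}
With link-wise parameters, the equations of \cite[Lemmas 1--3]{Source} for the success probability, the buffer occupancy, and the average AoI read
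\begin{equation}\label{eq:mf}
\tilde\mu_i=\frac1\kappa\prod_j(1-f_{ji}p_ja_j),\qquad
a_i=\frac{\xi_i}{\xi_i+(1-\xi_i)p_i\tilde\mu_i},\qquad
\Delta_i^{\mathrm{mf}}=\frac1{\xi_i}+\frac1{p_i\tilde\mu_i}-1 .
\end{equation}

\begin{lemma}\label{lem:mf}
\textit{As the parameters and the solution of \eqref{eq:mf} vary, the vector $(\Delta_i^{\mathrm{mf}})$ ranges exactly over the vectors $(\Dsat_i(q))$ with $0<q_i\le1$.}
\end{lemma}
\begin{IEEEproof}
Set $q_i=p_ia_i$. Then $\tilde\mu_i=\mu_i(q)/\kappa$, and the second equation gives $1/(q_i\tilde\mu_i)=1/(p_i\tilde\mu_i)+1/\xi_i-1$. Conversely, take $\xi_i=1$ and $p_i=q_i$.
\end{IEEEproof}

\subsubsection{Service slots}
Call $t$ a \emph{service slot} of link $i$ if $B_i(t)=1$ and $t$ is clear for $i$. Let $o_i$ be the probability that a slot is clear for $i$, and let $T_i$ be the probability that $i$ delivers a packet in it. Define
\[
w_i=\frac1{\bar\Delta_i},\qquad b_i=\Big(\frac1{\xi_i}+\frac1{p_i}-1\Big)^{-1}\le\xi_i .
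\]

\begin{lemma}\label{lem:age}
\textit{Let $\mathcal B$ contain each slot independently with probability $\pi$, and be independent of the arrivals of link $i$. If every slot of $\mathcal B$ is a service slot of $i$, then $\bar\Delta_i\le1/\xi_i+1/\pi-1$. Moreover, every link satisfies}
\begin{equation}\label{eq:w}
w_i\le b_i,\qquad w_i\le 2T_i\le 2p_io_i .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsubsection{First attempts}
Let $Z_j(t)=1$ if $B_j(t)=1$ and a packet has arrived at link $j$ after the previous slot with $B_j=1$, and let $Z_j(t)=0$ otherwise. Such a packet has had no chance to leave, so $Z_j(t)\le Y_j(t)$. The process $Z_j$ depends only on the inputs of transmitter $j$. The next lemma shows that it cannot concentrate its silent slots.

\begin{lemma}\label{lem:first}
\textit{We have $\E[Z_j(t)]=b_j$. For distinct slots $t_1,\dots,t_d$ and numbers $c_1,\dots,c_d\in[0,1]$,}
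\[
\E\Big[\prod_{a=1}^d\big(1-c_aZ_j(t_a)\big)\Big]\le\prod_{a=1}^d(1-c_ab_j).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Probability of a Clear Slot}

Define the \emph{load} on link $i$ due to a set $U$ of links, and its total load, by
\[
W_i(U)=\sum_{j\in U}f_{ji}w_j,\qquad W_i=\sum_jf_{ji}w_j .
\]
First attempts alone give $o_i\le\prod_j(1-f_{ji}b_j)\le e^{-W_i}$. Hence, by \eqref{eq:w},
\begin{equation}\label{eq:onestep}
w_i\le 2p_ie^{-W_i}.
\end{equation}

The sharp constant requires more. If the interferers of $i$ are themselves heavily loaded, they accumulate packets, and a clear slot for $i$ requires a recent clear slot for them. The loads along such a chain should therefore add up in the exponent.

To make this precise, fix an integer $m\ge1$ and a load unit $h>0$, and put $k_i=\lfloor W_i/h\rfloor$. Define sets $U_1,\dots,U_m$ recursively by
\begin{equation}\label{eq:U}
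i\in U_u\iff k_i\ge u,\quad\text{or}\quad 1\le k_i<u\ \text{ and }\ W_i(U_{u-k_i})\ge m+1 .
\end{equation}
Thus $U_u$ consists of links at the end of a chain that carries at least $u$ load units.

\begin{lemma}\label{lem:trace}
\textit{Consider a finite network, and let $S\ge2$ and $h\ge\ln(2S)$. Then $U_1\supseteq\dots\supseteq U_m$, and every $i\in U_m$ satisfies}
\[
o_i\le mS^{2m}\big(e^{m^2-mh}+e^{-S/2}\big).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The proof traces a clear slot backward in time and takes a union bound over its possible explanations. This is in the spirit of the delay-sequence arguments of packet routing \cite{Upf}.

\subsection{Lower Bounds on the Average AoI}

In \eqref{eq:V} it suffices to consider strictly increasing sequences. Indeed, keeping only the terms that exceed all earlier ones cannot increase the sum. For an increasing sequence, the $k$th summand is at least $\int_{x_{k-1}}^{x_k}xe^{-x}dx$. Together with the choice $x_k=k$, this gives
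\begin{equation}\label{eq:Vbounds}
1\le V\le(1-e^{-1})^{-2}<2.51 .
\end{equation}
Our proofs use no finer numerical information about $V$.

\begin{theorem}\label{thm:main}
\textit{For every $v\in(0,V)$ there is an $n_0$, depending only on $v$, with the following property. For every network of $n\ge n_0$ links and all time-invariant parameters $(\xi_i,p_i)$, there is a vector $q\in[0,1]^n$ such that}
\[
\bar\Delta_i\ \ge\ \frac{v}{\kappa\ln n}\,\Dsat_i(q)\qquad\textit{for every link }i .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{remark}
\textit{The proof applies to any matrix $(f_{ji})$ with entries in $[0,1]$ and zero diagonal. It therefore covers directed conflict graphs, and noise-free Rayleigh networks with unequal powers and link lengths. Since one vector $q$ serves all links, the bound applies to every weighted average of the ages and to their maximum.}
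\end{remark}

The planar geometry gives a second bound, which does not depend on the number of links.

\begin{theorem}\label{thm:theta}
\textit{For each $\alpha>2$ there is a constant $C_\alpha$ with the following property. For every locally finite planar network of equal-length links, all time-invariant parameters $(\xi_i,p_i)$, and every stationary regime as in Section II, there is an access vector $q$ such that}
\[
\bar\Delta_i\ \ge\ \frac{\Dsat_i(q)}{\kappa\,C_\alpha\ln(2+1/\theta)}\qquad\textit{for every link }i .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

A standard packing argument would give a factor polynomial in $1/\theta$. The content of Theorem~\ref{thm:theta} is the logarithmic dependence.

Now let the transmitters form a Poisson process of density $\lambda$, with independent uniform link directions, as in \cite{Source}. Write $\E^0$ for the Palm expectation and set
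\[
\bar F=\lambda\pi r^2\theta^{2/\alpha}\int_0^\infty\frac{dx}{1+x^{\alpha/2}} .
\]

\begin{corollary}\label{cor:ppp}
\textit{Suppose that the time-invariant parameters and the stationary regime are chosen measurably from the topology, in a way that commutes with translations. Then}
\[
\E^0[\bar\Delta_0]\ \ge\ \frac{\max\{1,\bar F\}}{C_\alpha\ln(2+1/\theta)} .
\]
\textit{The topology-blind choice $\xi_i=1$, $p_i=1/(2+\bar F)$ achieves $\E^0[\bar\Delta_0]\le3e\kappa\max\{1,\bar F\}$.}
\end{corollary}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\section{A Chain of Clusters That Attains the Bound}

\subsection{Design of the Network}

Divide the $n$ links into clusters $1,2,\dots$ of sizes $n_1,n_2,\dots$, and let $\theta\le n^{-3}$. Choose distinct numbers $\delta_i\in[0,\theta^{2/\alpha}r]$. For link $i$ in cluster $k$, set
\begin{equation}\label{eq:place}
X_i=(kr,\ \delta_i),\qquad y_i=((k-1)r,\ \delta_i).
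\end{equation}
The transmitters of cluster $k$ lie within distance $\theta^{2/\alpha}r$ of the receivers of cluster $k+1$. All other transmitter--receiver distances are at least $r$. By \eqref{eq:f},
\begin{equation}\label{eq:chainf}
f_{ji}\ge1-\theta\ \text{ if $j$ is in the cluster preceding that of $i$},\qquad f_{ji}\le\theta\ \text{ otherwise}.
\end{equation}

The idea is as follows. Suppose that every link transmits whenever it holds a packet. Cluster 1 then empties in almost every slot. If it has no arrival in the next slot, cluster 2 empties. If cluster 2 has no arrival in the slot after that, cluster 3 empties, and so on. With a common arrival rate $\xi$, this sequence runs through the whole chain with probability about $e^{-n\xi}$. So $n\xi$ can be almost $\ln n$ before the wait for it affects the AoI.

In contrast, to deliver a fraction $1/G$ of this traffic, independent transmissions need total attempt rates $x_k$ with $x_ke^{-x_{k-1}}\approx n_k\xi/G$. For suitable cluster sizes, these rates diverge once $n\xi/G$ exceeds $V$. This suggests the gain $(\ln n)/V$, which we now establish.

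\subsection{Achieved Gain}

\begin{theorem}\label{thm:chain}
\textit{Fix $\alpha$, $r$, $\rho$, and $v>V$. For all large $n$ and every $\theta\le n^{-3}$, the cluster sizes in \eqref{eq:place} can be chosen so that the following hold.}
\begin{enumerate}
\item[(a)] \textit{With the common arrival rate $\xi=(\ln n-2\ln\ln n)/n$ and any common access probability $p\in[1-n^{-2},1]$, every link has $\bar\Delta_i\le(1+o(1))\,n/\ln n$, uniformly in $i$.}
\item[(b)] \textit{Every access vector $q$ has $\frac1n\sum_i\Dsat_i(q)\ge n/v$.}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix G.
\end{IEEEproof}

\begin{corollary}\label{cor:sharp}
\textit{Fix $\alpha>2$, and consider noise-free planar networks of equal-length links. The supremum of $\Gamma$ over all placements of $n$ links and all thresholds is}
\[
\Big(\frac1V+o(1)\Big)\ln n\qquad(n\to\infty).
\]
\textit{For a given threshold $\theta$, the supremum of $\Gamma$ over all finite placements is $\Theta(\ln(2+1/\theta))$, with constants depending only on $\alpha$.}
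\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorems~\ref{thm:main} and~\ref{thm:chain} by letting $v$ approach $V$ from either side. Theorem~\ref{thm:theta} gives the upper bound in the second claim. For its lower bound, apply Theorem~\ref{thm:chain} with $n=\lfloor\theta^{-1/3}\rfloor$ when $\theta$ is small, and use $\Gamma\ge1$ otherwise.
\end{IEEEproof}

For fixed $v$, each of the first three clusters in the construction has $\Theta(n)$ links. This has two consequences for the methods of \cite{Source} on this topology.

\begin{remark}
\textit{Suppose that the observation windows of cluster 1 contain the adjacent receivers of cluster 2. The rule of \cite[Theorem 4]{Source} then gives $1/p_i\ge\sum_{j}f_{ij}\ge(1-\theta)n_2$ for $i$ in cluster 1, where the sum is over cluster 2. This holds whatever the buffer occupancies are. Since $\bar\Delta_i\ge1/p_i$, the true network average AoI under that rule is $\Omega(n)$. Removing access control improves it by a factor $\Omega(\ln n)$.}
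\end{remark}

\begin{remark}
\textit{At the parameters of Theorem~\ref{thm:chain}(a), the mean-field prediction is far too pessimistic. In \eqref{eq:mf}, $a_j\ge\xi$ in cluster 1 gives $\tilde\mu_j\le n^{-c}$ in cluster 2, for some fixed $c\in(0,1/2)$. Hence $a_j\ge\xi n^c/2$ in cluster 2, and $\Delta_i^{\mathrm{mf}}\ge\exp(n^c)$ in cluster 3 for large $n$. The true AoI is below $n$.}
\end{remark}

Finally, the restriction to time-invariant probabilities is necessary in Theorems~\ref{thm:main} and~\ref{thm:theta}. With $\xi=1$, letting odd and even clusters transmit in alternate slots gives a bounded AoI on the chain.

\section{Conclusion}

For ALOHA with packet replacement and time-invariant parameters, the mean-field optimum equals the saturated optimum. In noise-free networks of $n$ links, the true optimum can be smaller by a factor asymptotic to $(\ln n)/V$, and by no more. For equal-length planar links with a given threshold, the worst-case factor has order $\ln(2+1/\theta)$.

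Two questions remain open here. We do not know whether the logarithm in Corollary~\ref{cor:ppp} is needed for Poisson placements. We have also not determined the worst-case gain when $\kappa>1$ is held fixed, in which case a slot without interference no longer empties a whole cluster.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:age}}

Let $\sigma$ be the last service slot of link $i$ at or before $t$. The last packet to arrive at or before $\sigma$ is delivered by the end of slot $\sigma$, and no later packet is delivered by the end of slot $t$. Hence $\Delta_i(t+1)$ equals $t+1$ minus the last arrival slot at or before $\sigma$. This expression cannot increase when the set of service slots is enlarged.

If the service slots are replaced by $\mathcal B$, then $t+1-\sigma$ has mean $1/\pi$, and the distance from $\sigma$ back to the last arrival has mean $1/\xi_i-1$. This proves the first claim. The service slots are contained in $\{t:B_i(t)=1\}$, so the same comparison gives $\bar\Delta_i\ge1/b_i$.

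An age of at most $k$ requires a delivery in the preceding $k$ slots. Therefore
\[
\bar\Delta_i=\sum_{k\ge0}\Prb(\Delta_i(t)>k)\ge\sum_{k\ge0}(1-kT_i)^+\ge\frac1{2T_i}.
\]
Finally, $B_i(t)$ is independent of the event that $t$ is clear for $i$, so $T_i\le p_io_i$.

\subsection*{B. Proof of Lemma~\ref{lem:first}}

The distance back to the previous slot with $B_j=1$ is geometric with parameter $p_j$. Thus
\[
\E[Z_j(t)]=p_j\Big(1-\frac{p_j(1-\xi_j)}{1-(1-p_j)(1-\xi_j)}\Big)=\frac{p_j\xi_j}{p_j+\xi_j-p_j\xi_j}=b_j .
\]
The process $Z_j$ is the transmission process of a fictitious link that has inputs $A_j,B_j$ and never fails. Order the slots so that $t_1<\dots<t_d$, and let $\Pi=\prod_{a\ge2}(1-c_aZ_j(t_a))$. Then $\Pi$ is a function of the fictitious buffer state at the end of slot $t_1$ and of the later inputs. For fixed later inputs, it is largest when that buffer is empty.

The event $Z_j(t_1)=1$ leaves the buffer empty and is independent of the later inputs. Hence $\E[\Pi\mid Z_j(t_1)=1]\ge\E[\Pi]$, and
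\[
\E[(1-c_1Z_j(t_1))\Pi]\le(1-c_1b_j)\,\E[\Pi].
\]
Induction on $d$ completes the proof.

\subsection*{C. Proof of Lemma~\ref{lem:trace}}

We prove $U_{u+1}\subseteq U_u$ by induction on $u$. Let $i\in U_{u+1}$. If $k_i\ge u$, then $i\in U_u$. Otherwise $1\le k_i<u$, and $W_i(U_{u-k_i})\ge W_i(U_{u+1-k_i})\ge m+1$ by the induction hypothesis. So again $i\in U_u$.

\emph{Step 1: threats.}
Put $s_j=\lfloor S/p_j\rfloor$. Say that link $j$ \emph{threatens} the pair $(i,t)$ if $B_j(t)=M_{ji}(t)=1$ and $j$ has an arrival in one of the slots $t-s_j,\dots,t$. This event depends only on the inputs of transmitter $j$, and its probability is
\[
\tau_{ji}=f_{ji}\,p_j\big(1-(1-\xi_j)^{s_j+1}\big)\ge\tfrac12f_{ji}\min\{p_j,S\xi_j\}.
\]
Here we used $s_j+1\ge S/p_j$ and $1-e^{-x}\ge\frac12\min\{1,x\}$. If $j\in U_1$, then $W_j\ge h\ge\ln(2S)$, so \eqref{eq:onestep} gives $w_j\le p_j/S$. Also $w_j\le\xi_j$. Therefore
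\begin{equation}\label{eq:threat}
\tau_{ji}\ge\tfrac S2f_{ji}w_j\qquad(j\in U_1).
\end{equation}
Suppose that $j$ threatens $(i,t)$ and that $t$ is nevertheless clear for $i$. Then the buffer of $j$ is empty in slot $t$, despite the recent arrival. So $j$ had a service slot among $t-s_j,\dots,t-1$.

\emph{Step 2: traces.}
Fix $i_0\in U_m$ and a slot $t_0$, and set $u_0=m$. We define a deterministic family of \emph{traces}. Each trace is a sequence $\mathcal T=((i_0,t_0),\dots,(i_d,t_d))$ with distinct links, strictly decreasing slots, and
\[
i_a\in U_{u_a},\qquad u_a=m-\sum_{a'<a}k_{i_{a'}}\ge1\qquad(0\le a\le d).
\]
Each $k_{i_a}$ is at least one, so a trace has at most $m$ links.

The family starts with the single pair $(i_0,t_0)$. Call a trace \emph{closed} if $k_{i_d}\ge u_d$, and \emph{open} otherwise. Closed traces are not extended. For an open trace, \eqref{eq:U} gives $W_{i_d}(U_{u_{d+1}})\ge m+1$, where $u_{d+1}=u_d-k_{i_d}$. Each link contributes at most one to a load, so the links of $U_{u_{d+1}}$ outside the trace contribute at least one in total. By \eqref{eq:threat} and $\tau_{ji}\le1\le S/2$, we can fix a set $\mathcal J(\mathcal T)$ of these links such that
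\begin{equation}\label{eq:J}
\frac S2\le\sum_{j\in\mathcal J(\mathcal T)}\tau_{ji_d}\le S .
\end{equation}
The extensions of $\mathcal T$ append a pair $(j,t)$ with $j\in\mathcal J(\mathcal T)$ and $t_d-s_j\le t<t_d$.

Let $E(\mathcal T)$ be the event that, for each $1\le a\le d$, link $i_a$ threatens $(i_{a-1},t_{a-1})$ and $B_{i_a}(t_a)=1$. The links are distinct and $t_a\ne t_{a-1}$, so
\[
\Prb(E(\mathcal T))=\prod_{a=1}^d\tau_{i_ai_{a-1}}\,p_{i_a}.
\]
By \eqref{eq:J} and $p_js_j\le S$, the factor added by an extension sums to at most $S^2$ over all extensions of a trace. Hence
\begin{equation}\label{eq:count}
\sum_{\mathcal T}\Prb(E(\mathcal T))\le\sum_{d=0}^{m-1}S^{2d}\le mS^{2m}.
\end{equation}

\emph{Step 3: the union bound.}
Suppose that $t_0$ is clear for $i_0$, and start from the initial trace. While the current trace is open and some $j\in\mathcal J(\mathcal T)$ threatens its last pair, append $j$ and the service slot supplied by Step 1. Throughout this procedure, $E(\mathcal T)$ holds and each $t_a$ is clear for $i_a$. The procedure ends in one of two ways.

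First, it may end at an open trace whose last pair is threatened by no member of $\mathcal J(\mathcal T)$. For a fixed trace, the absence of these threats depends only on transmitters outside the trace. It is therefore independent of $E(\mathcal T)$, and by \eqref{eq:J} it has probability at most $e^{-S/2}$.

Second, it may end at a closed trace. Since $Z_j\le Y_j$, we then have $Z_j(t_a)M_{ji_a}(t_a)=0$ for all $a$ and all links $j$ outside the trace. For a fixed trace, this event is also independent of $E(\mathcal T)$. The slots $t_a$ are distinct, so Lemma~\ref{lem:first} and $b_j\ge w_j$ bound its probability by
\[
\exp\Big(-\sum_{a=0}^d\sum_{j\notin\{i_0,\dots,i_d\}}f_{ji_a}w_j\Big)\le\exp\Big(-\sum_{a=0}^d(W_{i_a}-m)\Big)\le e^{m^2-mh}.
\]
The last step uses $\sum_ak_{i_a}\ge m$, which holds for closed traces. Summing both cases over all traces and applying \eqref{eq:count} proves the lemma.

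\subsection*{D. Proof of Theorem~\ref{thm:main}}

Put $G=(\ln n)/v$. By \eqref{eq:sat}, it suffices to find $q$ with
\begin{equation}\label{eq:goal}
q_i\mu_i(q)\ge w_i/G\qquad\text{for all }i.
\end{equation}
Every $o(1)$ below is uniform over networks, parameters, and links.

\emph{Step 1: the search function.}
The \emph{cost} of a finite nonnegative sequence $0=x_0,x_1,\dots,x_K$ is $\sum_{k=1}^Kx_ke^{-x_{k-1}}$. Let $\psi(c)$ be the supremum of the last term over all such sequences of cost at most $c$. The function $\psi$ is nondecreasing, and $\psi(c)\ge c$.

If $c<V$, then $\psi(c)<\infty$. Indeed, a sequence ending at $x$ can be continued by $x+1,x+2,\dots$ at an extra cost $O((1+x)e^{-x})$, so arbitrarily large last terms would contradict \eqref{eq:V}. Appending the single term $(c'-c)e^{x}$ to a sequence ending at $x$ costs $c'-c$. Hence
\begin{equation}\label{eq:psi}
\psi(c')\ge(c'-c)\,e^{\psi(c)}\qquad(0\le c<c').
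\end{equation}

Choose $\varepsilon\in(0,1/2)$ with $\varepsilon+(1+\varepsilon)^2v<V$, and define the constants
\[
L=\psi\big(\varepsilon+(1+\varepsilon)^2v\big),\qquad\eta=\frac{\varepsilon^2e^{-L}}4,\qquad m=\Big\lceil\frac{(1+\varepsilon)v}{\eta}\Big\rceil .
\]
For $0\le u<m$, let $\beta_u=\psi(\varepsilon+(1+\varepsilon)\eta u)$. Then $\varepsilon\le\beta_0\le\dots\le\beta_{m-1}\le L$, and \eqref{eq:psi} gives
\begin{equation}\label{eq:beta}
\beta_u\ge(1+\varepsilon)\,\eta k\,e^{\beta_{u-k}}\qquad(1\le k\le u<m).
\end{equation}

\emph{Step 2: the access vector.}
Apply Lemma~\ref{lem:trace} with $h=\eta G$ and $S=(\ln n)^2$. Its hypotheses hold for large $n$. Since $mh\ge(1+\varepsilon)\ln n$, the lemma and \eqref{eq:w} give
\begin{equation}\label{eq:top}
w_i\le n^{-1-\varepsilon+o(1)}\qquad(i\in U_m).
\end{equation}
Let the level $u(i)$ be the largest $u$ with $i\in U_u$, or zero if there is none. Set
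\[
q_i=\begin{cases}w_i\,e^{\beta_{u(i)}}/G,& i\notin U_m,\\ w_i^{1-\varepsilon/4},& i\in U_m.\end{cases}
\]
Because $(1+\varepsilon)(1-\varepsilon/4)>1$, \eqref{eq:top} implies $\sum_{i\in U_m}q_i=o(1)$. All other entries are at most $e^L/G=o(1)$. Thus $q\in[0,1]^n$ for large $n$. With $\Lambda_i=\sum_jf_{ji}q_j$, we obtain
\begin{equation}\label{eq:Lambda}
-\ln\mu_i(q)\le(1+o(1))\Lambda_i,\qquad\Lambda_i\le e^LW_i/G+o(1).
\end{equation}

\emph{Step 3: verification.}
Note that $W_i/G<(k_i+1)\eta$. For $i\notin U_m$, \eqref{eq:goal} follows once $-\ln\mu_i(q)\le\beta_{u(i)}$. We consider three cases.

Suppose that $i\notin U_m$ and $k_i\le1/\varepsilon$. Then $\Lambda_i\le(2/\varepsilon)\eta e^L+o(1)=\varepsilon/2+o(1)$. Since $\beta_{u(i)}\ge\varepsilon$, the required inequality holds for large $n$.

Suppose that $i\notin U_m$ and $k=k_i>1/\varepsilon$. Its level $u$ satisfies $k\le u<m$. As $i\notin U_{u+1}$, \eqref{eq:U} gives $W_i(U_{u+1-k})<m+1$. Every link outside $U_{u+1-k}$ has level at most $u-k$. Using \eqref{eq:beta},
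\[
\Lambda_i\le(k+1)\eta\,e^{\beta_{u-k}}+\frac{(m+1)e^L}{G}+o(1)\le\frac{k+1}{(1+\varepsilon)k}\,\beta_u+o(1).
\]
Over the integers $k>1/\varepsilon$, the last fraction is bounded by a constant smaller than one. Hence $-\ln\mu_i(q)\le\beta_u$ for large $n$.

Suppose that $i\in U_m$. If $w_i=0$, there is nothing to prove. Otherwise $W_i\le\ln(2/w_i)$ by \eqref{eq:onestep}, and $\ln(1/w_i)\ge\ln n$ by \eqref{eq:top}. So \eqref{eq:Lambda} gives $-\ln\mu_i(q)\le(\varepsilon/4)\ln(1/w_i)$ for large $n$. Therefore $q_i\mu_i(q)\ge w_i\ge w_i/G$.

This proves \eqref{eq:goal} for every link.

\subsection*{E. Proof of Theorem~\ref{thm:theta}}

We prove \eqref{eq:goal} with some $G\le C_\alpha\ln(2+1/\theta)$. Let $R=\theta^{1/\alpha}r$, $g(x)=1/(1+(\|x\|/R)^\alpha)$, and $c=2^\alpha$. Then $f_{ji}=g(X_j-y_i)$ for $j\ne i$, and $g(x)\le cg(x')$ whenever $\|x-x'\|\le R$. Tile the plane with squares $Q$ of diameter $R$ and centers $y_Q$, and write $i\in Q$ if $y_i\in Q$. Define
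\[
W_Q=\sum_jg(X_j-y_Q)w_j,\qquad I_Q=\sum_jg(X_j-y_Q)Y_j(0),\qquad\varphi=\frac1{1+(1+\theta^{-1/\alpha})^\alpha}.
\]

\emph{Step 1: heavily loaded squares deliver little.}
Each $i\in Q$ has $g(X_i-y_Q)\ge\varphi$, so at most $I_Q/\varphi$ links of $Q$ transmit in slot $0$. Given the set of transmitting links, each of them succeeds with probability at most $e^{-(I_Q-1)/c}\le e^{1-I_Q/c}$. None succeeds if $I_Q=\infty$. By \eqref{eq:w} and $xe^{-x/(2c)}\le2c/e$,
\begin{equation}\label{eq:square}
\sum_{i\in Q}w_i\le\frac{2e}\varphi\,\E\big[I_Qe^{-I_Q/c}\big]\le\frac{4c}\varphi\,\E\big[e^{-I_Q/(2c)}\big]\le\frac{4c}\varphi\,e^{-W_Q/(4c)}.
\end{equation}
For the last step, replace $Y_j(0)$ by the smaller, independent variables $Z_j(0)$, and use $\E[e^{-sZ_j(0)}]\le e^{-sb_j/2}\le e^{-sw_j/2}$ for $0\le s\le1$.

\emph{Step 2: summing over squares.}
For $j\in Q$ and any point $y$, we have $\|X_j-y\|\ge\|y_Q-y\|-r-R$. There are $O((1+r/R)^2)$ centers within distance $2(r+R)$ of $y$. For every other square, $g(X_j-y)\le(2R/\|y_Q-y\|)^\alpha$, and these bounds have a sum bounded in terms of $\alpha$ because $\alpha>2$. Thus, for some $C'_\alpha\ge1$,
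\begin{equation}\label{eq:D}
\sum_Q\sup_{j\in Q}g(X_j-y)\le D:=C'_\alpha(1+\theta^{-1/\alpha})^2 ,
\end{equation}
where empty squares contribute zero. By \eqref{eq:square} and \eqref{eq:D}, every $W_Q$ is finite.

\emph{Step 3: the access vector.}
Set
\[
H=8c\ln\frac{8ecD}\varphi,\qquad G=2e^2cH,\qquad q_i=\frac{w_i}G\,e^{1+W_Q/H}\quad(i\in Q).
\]
Then $H\ge8c$ and $G\le C_\alpha\ln(2+1/\theta)$ for a suitable $C_\alpha$. If $W_Q\le H$, each $i\in Q$ has $q_i\le e^2w_i/G\le1/2$. If $W_Q>H$, then \eqref{eq:square} gives
\[
\sum_{i\in Q}q_i\le\frac{4ec}\varphi\,e^{-W_Q/(8c)}\le\frac1{2D}.
\]
In particular, all entries of $q$ are at most $1/2$. Now let $i$ lie in any square $Q$. Splitting its interferers between the two kinds of square and using \eqref{eq:D}, we obtain
\[
-\ln\mu_i(q)\le2\sum_jf_{ji}q_j\le2\Big(\frac{e^2cW_Q}G+\frac12\Big)=1+\frac{W_Q}H .
\]
This gives \eqref{eq:goal}.

\subsection*{F. Proof of Corollary~\ref{cor:ppp}}

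Shift the tiling in Appendix E by an independent vector that is uniform on one square. The numbers $q_i$ then become stationary marks of the point process. Let $F=\sum_jf_{0j}$. As in \cite{BacBlaSin,Source}, we use the mass transport principle, which here states that $\E^0[\sum_jf_{j0}q_j]=\E^0[q_0F]$. For $0<q\le1$, minimizing over $q$ shows that $-\ln q+qF\ge\ln(1+F)$. Two applications of Jensen's inequality give
\[
\frac{\E^0[\Dsat_0(q)]}\kappa\ge\exp\E^0[-\ln q_0+q_0F]\ge\exp\E^0[\ln(1+F)]\ge\frac1{\E^0[1/(1+F)]}.
\]
Under the Palm law, the other receivers form a Poisson process of density $\lambda$, and $\lambda\int g=\bar F$. Its Laplace functional \cite{BacBla} gives $\E^0[e^{-sF}]=\exp(-\lambda\int(1-e^{-sg}))\le\exp(-\bar F(1-e^{-s}))$, since $0\le g\le1$. Hence
\[
\E^0\Big[\frac1{1+F}\Big]=\int_0^\infty e^{-s}\,\E^0[e^{-sF}]\,ds\le\frac{1-e^{-\bar F}}{\bar F}\le\frac1{\max\{1,\bar F\}}.
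\]
Theorem~\ref{thm:theta} now gives the first claim. For $\xi_i=1$ and $p_i=p=1/(2+\bar F)$, the Poisson product formula gives
\[
\E^0[\bar\Delta_0]=\frac\kappa p\exp\Big(\lambda\int\frac{pg}{1-pg}\Big)\le\frac\kappa p\,e^{p\bar F/(1-p)}\le e\kappa(2+\bar F),
\]
which proves the second.

\subsection*{G. Proof of Theorem~\ref{thm:chain}}

\emph{Step 1: cluster sizes.}
Fix $L\ge11$ so large that
\begin{equation}\label{eq:Lchoice}
\frac{V+1/L}{(V+2/L)^2}>\frac1v .
\end{equation}
Take an increasing sequence in \eqref{eq:V} of cost at most $V+1/L$. Stop it at its first term that is at least $L$, and lower that term to $L$. This does not increase the cost. By compactness, the cost has a minimizer among nondecreasing sequences of this length from $0$ to $L$.

Delete repeated terms from the minimizer, which again does not increase the cost, and write the result as $0=x_0<x_1<\dots<x_K=L$. It is a minimizer for its own length, because leading zeros can be inserted at no cost. Its interior partial derivatives therefore vanish, so $e^{-x_{k-1}}=x_{k+1}e^{-x_k}$ for $1\le k<K$. With $z_k=x_ke^{-x_{k-1}}$ and $V'=\sum_{k=1}^Kz_k$, we have
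\begin{equation}\label{eq:z}
z_{k+1}=\frac{z_k}{x_k}\quad(1\le k<K),\qquad\frac12<\int_0^Lxe^{-x}dx\le V'\le V+\frac1L<3 .
\end{equation}

Let $K'=\lceil\log_2n\rceil$, and put $z_{K+a}=2^{-a}/L$ for $1\le a\le K'$. Set
\[
\nu=\frac{n-K-K'}{V'+1/L}.
\]
Then $\sum_{k=1}^{K+K'}\lceil\nu z_k\rceil\le n$. For large $n$ we can thus choose $K+K'$ non-empty clusters with $n_k\ge\nu z_k$ and $\sum_kn_k=n$.

\emph{Step 2: proof of (a).}
Fix a cluster $k$ and a slot $t$, and let $t_a=t-k+a$ for $1\le a\le k$. Let $E_k(t)$ be the intersection of the following events:
\begin{enumerate}
\item[(i)] For each $a\le k$, every link $i$ of cluster $a$ has $B_i(t_a)=N_i(t_a)=1$, and $M_{ji}(t_a)=0$ for all $j$ outside cluster $a-1$. Cluster $0$ is empty.
\item[(ii)] For each $a<k$, cluster $a$ has no arrival in slot $t_{a+1}$.
\end{enumerate}
On $E_k(t)$, slot $t_1$ is a service slot for every link of cluster 1. Suppose that $t_a$ is a service slot for every link of cluster $a<k$. All buffers of that cluster are then empty at the end of slot $t_a$, and by (ii) the cluster is silent in slot $t_{a+1}$. By (i), $t_{a+1}$ is a service slot for every link of cluster $a+1$. By induction, $t$ is a service slot for every link of cluster $k$.

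For fixed $k$, the events $E_k(t)$, $t\in\mathbb Z$, use disjoint sets of inputs, none of which is an arrival of cluster $k$. They are therefore independent of one another and of those arrivals. By \eqref{eq:chainf} and $1-1/\kappa\le\theta r^\alpha/\rho$, their common probability satisfies
\[
\pi\ge(1-\xi)^n\big(1-n(1-p)-n\theta r^\alpha/\rho-n^2\theta\big)=(1-o(1))\frac{(\ln n)^2}n .
\]
Lemma~\ref{lem:age} gives $\bar\Delta_i\le1/\xi+1/\pi-1\le(1+o(1))\,n/\ln n$.

\emph{Step 3: proof of (b).}
We may assume that all $q_i$ are positive. Let $\ell_0=0$, and let $\ell_k$ be $1-\theta$ times the sum of the $q_j$ over cluster $k$, so that $0<\ell_k\le n$. By \eqref{eq:chainf}, a link $i$ of cluster $k$ has $\mu_i(q)\le e^{-\ell_{k-1}}$. By the Cauchy--Schwarz inequality, the sum of $1/q_i$ over that cluster is at least $(1-\theta)n_k^2/\ell_k$. Hence
\begin{equation}\label{eq:F}
\sum_i\Dsat_i(q)\ge(1-\theta)\,\nu^2\mathcal F,\qquad\mathcal F=\sum_{k=1}^{K+K'}\frac{z_k^2\,e^{\ell_{k-1}}}{\ell_k}.
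\end{equation}
We claim that $\mathcal F\ge V'$.

Suppose first that $\ell_K\le L$. For $k\le K$, the inequalities $e^s\ge1+s$ and $\ln s\le s-1$ give
\[
\frac{z_k^2e^{\ell_{k-1}}}{\ell_k}=z_k\exp\Big(\ell_{k-1}-x_{k-1}-\ln\frac{\ell_k}{x_k}\Big)\ge z_k+z_k(\ell_{k-1}-x_{k-1})-\frac{z_k}{x_k}(\ell_k-x_k).
\]
By \eqref{eq:z}, the sum over $k\le K$ telescopes. It yields $\mathcal F\ge V'-(z_K/L)(\ell_K-L)\ge V'$.

Suppose next that $\ell_K>L$, and assume for a contradiction that $\mathcal F\le3$. We show by induction that $\ell_{K+a}\ge2^aL$. Put $x=2^{a-1}L\ge11$, so that $z_{K+a}=1/(2x)$. If $\ell_{K+a-1}\ge x$, then the term of $\mathcal F$ with index $K+a$ gives
\[
\ell_{K+a}\ge\frac{e^x}{12x^2}\ge2x ,
\]
because $e^x\ge24x^3$ for $x\ge11$. Thus $\ell_{K+K'}\ge2^{K'}L>n$, which is impossible. So $\mathcal F>3>V'$, and the claim holds in both cases.

Substituting into \eqref{eq:F},
\[
\frac1n\sum_i\Dsat_i(q)\ge(1-o(1))\,\frac{nV'}{(V'+1/L)^2}\ge(1-o(1))\,\frac{n\,(V+1/L)}{(V+2/L)^2},
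\]
since $x/(x+1/L)^2$ decreases for $x>1/L$. By \eqref{eq:Lchoice}, the right side exceeds $n/v$ for large $n$.

\end{document}
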